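\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{Weighted Grids that are Euclidean up to an Additive Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that in every dimension $d\ge 3$ the edges of the grid $\Z^d$ can be given weights, lying between two positive constants, so that all shortest-path distances equal the Euclidean distances up to an additive constant.
Hence $\R^d$ is at finite Gromov--Hausdorff distance from a uniform graph.
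Burago and Ivanov proved this for the plane and left the case $d\ge3$ open.
The result extends to every norm whose unit sphere is $C^d$-smooth and positively curved.
For the planar grid we obtain constant additive error with bounded nonnegative weights, improving on the error $O(\Delta^{8/9})$ at distance $\Delta$.
In no dimension $d\geq 2$ can the error tend to zero.
The main step is to write a cap of the dual unit ball as a kernel density estimate with piecewise linear kernels.
The factorization argument of Phillips and Tai gives coresets for these kernels, and the coreset points become the layers of the graph.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Grids are the standard discrete stand-in for continuous space, in path planning, in image analysis, and in first-passage percolation.
Their best-known defect is anisotropy: with unit edges the shortest-path metric is $\ell_1$.
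It is natural to try to repair this by changing the weights of the edges.

Formally, let $w$ assign a nonnegative weight to each nearest-neighbor edge of $\Z^d$, and let $\dist_w(y,z)$ be the infimum of the weights of paths from $y$ to $z$.
We write $|\cdot|$ for the Euclidean norm.
Several constructions achieve $\dist_w(y,z)=(1+o(1))|y-z|$.
We are interested in the much stronger guarantee
\begin{equation}\label{eq:goal}
\sup_{y,z\in\Z^d}\big|\,\dist_w(y,z)-\norm{y-z}\,\big|<\infty ,
\end{equation}
where $\norm{\cdot}$ is the Euclidean norm or another given norm.
We call such a $w$ an \emph{additive model} of the norm.
In this paper we construct additive models of the Euclidean norm in all dimensions, using coresets for kernel density estimates.

\subsection{Background on Uniform Graphs and Coresets}

\paragraph{Uniform graphs.}
A weighted graph is \emph{uniform} if its degrees are bounded and its edge lengths lie between two positive constants.
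Following Burago and Ivanov~\cite{BI15}, a metric space is \emph{approximable} if it is at finite Gromov--Hausdorff distance from a uniform graph.
An additive model with weights between two positive constants shows that $(\R^d,\norm{\cdot})$ is approximable.

\paragraph{Kernel density estimates.}
For a function $k:\R^m\to\R$ and a finite measure $\mu$, the kernel density estimate (KDE) of $\mu$ is $(k*\mu)(\xi)=\int k(\xi-a)\,d\mu(a)$.
When $\mu$ is a probability measure, a \emph{coreset} is a list $a_1,\dots,a_n$ for which $\frac1n\sum_i k(\xi-a_i)$ is uniformly close to $(k*\mu)(\xi)$.
Random sampling gives error of order $n^{-1/2}$.
Better coresets come from repeatedly halving a large set by a coloring of low discrepancy~\cite{CM96,Phi13}.

Phillips and Tai~\cite{PT20} observed that for a positive definite kernel the matrix to be colored is part of a Gram matrix, and so factors through vectors of bounded length.
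After the queries $\xi$ are restricted to a fine lattice, Banaszczyk's theorem~\cite{Ban98,MNT20} supplies the coloring.
For Lipschitz kernels with mild decay this gives error $O(\sqrt{m\log n}/n)$.
What matters for us is that the exponent of $n$ does not deteriorate with the dimension.
Karnin and Liberty~\cite{KL19} used related factorizations for other analytic kernels, and Tai~\cite{Tai22} removed the logarithm for the Gaussian kernel in fixed dimension.

\subsection{Known Results on Approximating Norms by Graphs}

Table~\ref{tbl:compare} lists the bounds known to us, in terms of the distance $\Delta$ between the two points.

\begin{table}[t]
\centering
\begin{tabular}{r l c l}
\hline
Paper & Space & Additive error & Graph\\ \hline
Pach, Pollack and Spencer~\cite{PPS90} & $\R^2$ & $\eps\Delta$ & unweighted, on $\Z^2$\\
Radin and Sadun~\cite{RS96} & $\R^2$ & $o(\Delta)$ & pinwheel tiling\\
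H\"aggstr\"om and Meester~\cite{HM95} & $\R^d$, any norm & $o(\Delta)$ & random weighted grid\\
Cai et al.~\cite{CCDFPS25} & $\R^2$ & $O(\Delta^{8/9})$ & weighted grid\\
Burago and Ivanov~\cite{BI15} & $\R^2$ & $O(1)$ & uniform graph\\ \hline
Theorem~\ref{thm:main} & $\R^d$, $d\ge3$ & $O(1)$ & grid, weights in $[1/C,C]$\\
Theorem~\ref{thm:plane} & $\R^2$ & $O(1)$ & grid, weights in $[0,C]$\\ \hline
\end{tabular}
\caption{Approximation of Euclidean space by graphs. The bound of \cite{HM95} is for distances from a fixed origin.\label{tbl:compare}}
\end{table}

\paragraph{Periodic graphs.}
A periodic weighted graph is within an additive constant of some norm~\cite{Bur92}.
However, the unit ball of that norm is a polytope (see Fritz~\cite{Fri13}), so an additive model of the Euclidean norm cannot be periodic.

\paragraph{Sublinear error.}
Pach, Pollack and Spencer~\cite{PPS90} obtained relative error $\eps$ at large distances, for any fixed $\eps>0$.
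The relative error tends to zero for the pinwheel tiling~\cite{RS96}, and for suitable stationary random weights~\cite{HM95}.
Cai et al.~\cite{CCDFPS25} study nonnegative weights on the planar grid under the name \emph{squishy grid problem}.
Their hierarchy of highways has relative error $O(\Delta^{-1/9})$.

\paragraph{Constant error.}
The closest earlier work is that of Burago and Ivanov~\cite{BI15}, who proved that the Euclidean plane is approximable.
They stack horizontally periodic layers, whose edge lengths follow a well-distributed sequence of numbers, and analyze the stack by convex duality.
One stack serves a cone of directions, and stacks are joined by expensive edges.
They leave open whether $\R^3$ is approximable, and we know of no later solution in any dimension $d\ge3$.

\subsection{Our Results}

We call a norm on $\R^d$ \emph{smooth} if its unit sphere is a $C^d$ hypersurface with positive Gauss curvature.
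In Section~\ref{sec:upper} we show that for $d\ge3$ every smooth norm has an additive model with weights between two positive constants.
In particular, $\R^d$ is approximable for every $d$.
In Section~\ref{sec:plane} we give an additive model of the Euclidean plane with bounded nonnegative weights, which is the setting of~\cite{CCDFPS25}.
Section~\ref{sec:lower} shows that the additive error cannot be $o(1)$.
So the best relative error of a weighted grid at Euclidean distance $\Delta$ has order $1/\Delta$ in every dimension $d\ge 2$.

\paragraph{Our approach and context.}
We borrow from~\cite{BI15} the stacks of layers, their analysis by duality, and the expensive edges between stacks.
Let $m=d-1$.
A layer that is invariant under $\Z^m$ is described dually by a maximum of finitely many affine functions on $\R^m$ with \emph{integer} slopes.
Stacking layers adds these functions.
We need every $n$ consecutive layers to sum to $n$ times a cap of the dual unit ball, with error $O(1)$.

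Two difficulties appear when $m\ge2$.
First, a layer that offers two steps gives a ridge function, and uniformity allows only finitely many ridge directions.
These do not suffice to build a spherical cap.
We therefore add the \emph{tropical kernel}
\[
K(y)=\max(0,y_1,\dots,y_m).
\]
It is the fundamental solution of a differential operator, and this lets us write the cap as a sum of KDEs of positive measures.

Second, the slopes must remain integers, so these $m$-dimensional measures need \emph{unweighted} coresets, with error $O(1/n)$ on every window of $n$ consecutive points.
This is where we use the idea of Phillips and Tai.
Although $K$ is not positive definite, its matrix is an off-diagonal block of a Gram matrix of bounded vectors.
We apply their argument to differences of nearby points, matched as in~\cite{Phi13}, and obtain a discrepancy that decays polynomially in every dimension.
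The errors at all scales can then be summed.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Ordered KDE Coresets}\label{sec:coreset}

In this section $m\ge1$ is arbitrary. Cubes are compact and axis-parallel.
We need one property of the kernel.
\begin{itemize}
\item A Lipschitz function $k:\R^m\to\R$ is \emph{factorable} if for every cube $D$ there are a real Hilbert space $\mathcal H$ and maps $u,\phi:D\to\mathcal H$, both H\"older continuous with exponent $1/4$, such that $k(\xi-a)=\langle u(\xi),\phi(a)\rangle$ for all $\xi,a\in D$.
\end{itemize}
Linear combinations of factorable functions are factorable, by taking direct sums.
So is the composition of a factorable function with a linear map.

\begin{lemma}\label{lem:factor}
The tropical kernel $K$ is factorable. In particular, so is $y\mapsto y_+=\max(0,y)$ on $\R$.
\end{lemma}

\begin{proof}
Since $K$ is positively homogeneous, we may rescale so that $|\xi-a|_\infty<1/4$ for all $\xi,a\in D$.
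Let $\sigma$ be the indicator function of $[0,1/2)+\Z$.
For $|y|_\infty<1/4$ and $0\le t\le 1/4$, we have $\sigma(t-y_i)=1$ exactly when $y_i\le t$. Thus
\[
K(y)=\frac14-\int_0^{1/4}\prod_{i=1}^m\sigma(t-y_i)\,dt .
\]
The right side is a continuous $\Z^m$-periodic function of $y$.
Let $c_n$, $n\in\Z^m$, be its Fourier coefficients, and put $n_0=-(n_1+\dots+n_m)$.
For $n\neq0$, Fubini's theorem gives
\[
|c_n|=\Big|\int_0^{1/4}e^{2\pi \mathrm{i} n_0t}\,dt\Big|\prod_{i=1}^m|\hat\sigma(-n_i)|
\le\prod_{i=0}^m\frac1{1+|n_i|}.
\]
If $n_l$ has the largest absolute value among $n_0,\dots,n_m$, it follows that
\[
|c_n|(1+|n|_\infty)^{1/2}\le\prod_{i\ne l}(1+|n_i|)^{-1-1/(2m)}.
\]
For each $l$, the $m$ integers $(n_i)_{i\ne l}$ determine $n$. Hence $\sum_n|c_n|(1+|n|)^{1/2}<\infty$.

Let $\mathcal H$ be the complex space $\ell_2(\Z^m)$, with the real part of its inner product.
Omitting the indices with $c_n=0$, define
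\[
\phi(a)_n=|c_n|^{1/2}e^{2\pi \mathrm{i}\, n\cdot a},
\qquad
u(\xi)_n=c_n|c_n|^{-1/2}e^{2\pi \mathrm{i}\, n\cdot \xi}.
\]
Both are feature maps of the positive definite kernel with Fourier coefficients $|c_n|$, and $\langle u(\xi),\phi(a)\rangle=K(\xi-a)$.
Finally,
\[
\norm{\phi(a)-\phi(a')}_{\mathcal H}^2\le\sum_n|c_n|\min\big(4,\,4\pi^2|n|^2|a-a'|^2\big)=O(|a-a'|^{1/2}),
\]
and the same computation applies to $u$.
\end{proof}

For a matrix $G$, let $\gamma_2(G)$ be the minimum of $\max_x\norm{u_x}\cdot\max_i\norm{v_i}$ over all representations $G_{x,i}=\langle u_x,v_i\rangle$ in a Hilbert space.
We use the following consequence of Banaszczyk's theorem.

\begin{lemma}[Matou\v{s}ek, Nikolov and Talwar~\cite{MNT20}]\label{lem:gamma2}
For every real matrix $G$ with $s$ rows there is a vector $\chi$ with entries $\pm1$ such that $|G\chi|_\infty\le O(\sqrt{\log 2s})\cdot\gamma_2(G)$.
\end{lemma}

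Now fix a factorable $k$, cubes $A$ and $D$, and a probability measure $\mu$ on $A$ with density $p\ge p_0>0$.
Until the end of this section, constants depend only on $k$, $A$, $D$ and $p_0$.

There is a space-filling curve $\zeta_0:[0,1]\to A$ that is H\"older with exponent $1/m$ and maps Lebesgue measure to the uniform distribution on $A$~\cite{Mil80}.
The probability density $\mathrm{vol}(A)\,p\circ\zeta_0$ on $[0,1]$ is bounded below, so its distribution function has a Lipschitz inverse.
Composing $\zeta_0$ with this inverse gives a curve $\zeta:[0,1]\to A$ that is H\"older with exponent $1/m$ and maps Lebesgue measure to $\mu$.

For $n$ a power of two, call $P\subset[0,1)$ \emph{$n$-stratified} if it has exactly one point in each interval $[i/n,(i+1)/n)$. Define
\[
\err(P)=\sup_{\xi\in D}\Big|\sum_{t\in P}k(\xi-\zeta(t))-|P|\,(k*\mu)(\xi)\Big|.
\]
Comparing each term with the average over its interval shows that $\err(P)=O(n^{1-1/m})$ for every $n$-stratified $P$.

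\begin{lemma}\label{lem:halve}
Let $\beta=1/(5m)$ and $n\ge2$.
Every $n$-stratified set $P$ splits into two $(n/2)$-stratified sets $P_+,P_-$ with $\err(P_\pm)\le\frac12\err(P)+O(n^{-\beta})$.
\end{lemma}

\begin{proof}
Let $t_i,t_i'$ be the two points of $P$ in $[2i/n,(2i+2)/n)$, and let $a_i=\zeta(t_i)$ and $a_i'=\zeta(t_i')$.
Then $|a_i-a_i'|=O(n^{-1/m})$.
Let $S\subset D$ be an $n^{-2}$-net of size $O(n^{2m})$.
Factor $k$ on a cube containing $A\cup D$, and consider the matrix
\[
G_{\xi,i}=k(\xi-a_i)-k(\xi-a_i')=\langle u(\xi),\phi(a_i)-\phi(a_i')\rangle,\qquad \xi\in S .
\]
Since $u$ is bounded and $\phi$ is H\"older, $\gamma_2(G)=O(n^{-1/(4m)})$.
Take $\chi$ from Lemma~\ref{lem:gamma2}.
If $\chi_i=1$, put $t_i$ in $P_+$ and $t_i'$ in $P_-$; otherwise do the opposite.
Both sets are $(n/2)$-stratified.

The sums of $k(\xi-\zeta(t))$ over $P_+$ and over $P_-$ differ by $O(n^{-1/(4m)}\sqrt{\log n})$ for $\xi\in S$.
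Passing from $S$ to $D$ adds $O(n\cdot n^{-2})$, because $k$ is Lipschitz.
So on $D$ each of the two sums is within $O(n^{-\beta})$ of half the sum over $P$.
\end{proof}

We keep both halves at each step, and use the resulting binary tree to order the points, as in the van der Corput sequence.

\begin{theorem}\label{thm:ordered}
Let $k$ be factorable, let $A$ and $D$ be cubes, and let $\mu$ be a probability measure on $A$ with density at least $p_0>0$.
There are points $a_i\in A$, $i\in\Z$, and a constant $C=C(k,A,D,p_0)$, such that for every finite interval $J\subset\Z$,
\[
\sup_{\xi\in D}\Big|\sum_{i\in J}k(\xi-a_i)-|J|\,(k*\mu)(\xi)\Big|\le C .
\]
\end{theorem}

\begin{proof}
Fix an integer $R\geq 1$, and split a $2^{mR}$-stratified set recursively by Lemma~\ref{lem:halve}, down to single points.
The initial set has error $O(2^{(m-1)R})$.
Unrolling the recurrence, each set of size $2^r$ in the tree has error
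\[
2^{r-mR}\cdot O(2^{(m-1)R})+O(2^{-\beta r})=O(2^{r-R}+2^{-\beta r}).
\]
Take one set of size $2^R$ and list its points in the order of the leaves.
Any interval of this list is a disjoint union of sets of the tree, with at most two of each size.
Its error is therefore $O\big(\sum_{r=0}^R(2^{r-R}+2^{-\beta r})\big)=O(1)$, uniformly in $R$.

Apply $\zeta$ to the list, and index it by $-2^{R-1}\le i<2^{R-1}$.
Since $A$ is compact, these lists converge coordinatewise along a subsequence of $R\to\infty$.
The bound passes to the limit for each $J$.
\end{proof}

Measures of other total mass are handled by grouping the points.

\begin{corollary}\label{cor:mass}
In the setting of Theorem~\ref{thm:ordered}, let $\lambda>0$.
There are functions $g_j$, $j\in\Z$, each a sum of at most $\lambda+1$ translates $k(\cdot-a)$ with $a\in A$, such that $\sum_{j\in J}g_j-|J|\,k*(\lambda\mu)$ is bounded on $D$, uniformly over finite intervals $J$.
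\end{corollary}

\begin{proof}
Let $g_j$ be the sum of $k(\cdot-a_i)$ over $\lfloor(j-1)\lambda\rfloor<i\le\lfloor j\lambda\rfloor$.
The indices $i$ used by $J$ form an interval whose size is within $1$ of $\lambda|J|$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Upper Bound in Dimension Three and Higher}\label{sec:upper}

Fix $d=m+1\ge3$ and a smooth norm on $\R^d$, with dual unit ball $\mathcal B^*$.
The boundary of $\mathcal B^*$ is also $C^d$ and positively curved.
Indeed, the gradient of $\frac12\norm{\cdot}^2$ is a $C^{d-1}$ diffeomorphism of $\R^d\setminus\{0\}$ with positive definite derivative, and its inverse is the corresponding gradient for the dual norm.

We first build a graph that is accurate near one direction $z_0$, with $\norm{z_0}=1$, and is never much too short in any direction.
We then draw finitely many such graphs in the grid.

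\paragraph{Coordinates.}
For vectors in $\R^m$ we use the convention that coordinate $0$ is equal to $0$. Define the positive definite quadratic form
\[
Q(\xi)=\frac12\sum_{0\le i<l\le m}(\xi_i-\xi_l)^2 .
\]
Let $z_0^*\in\mathcal B^*$ satisfy $z_0^*(z_0)=1$.
Take a basis of $\R^d$ consisting of $m$ vectors in the kernel of $z_0^*$, followed by $z_0$.
In the dual coordinates $(\xi,\tau)\in\R^m\times\R$ we have $z_0^*=(0,1)$, and $\tau\le1$ on $\mathcal B^*$.
The upper boundary of $\mathcal B^*$ is a graph $\tau=1-f(\xi)$ over a compact convex neighborhood $\Omega$ of $0$.
Here $f\geq 0$ is convex and $f(0)=0$. Near $0$ the function $f$ is $C^d$ with positive definite Hessian.
We choose the first $m$ basis vectors so that $f(\xi)=Q(\xi)+o(|\xi|^2)$.

For a large $T$, multiply the first $m$ basis vectors by $\sqrt T$ and the last one by $T$.
Put $f_T(\xi)=Tf(\xi/\sqrt T)$ and $\Omega_T=\sqrt T\,\Omega$.
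In the new coordinates,
\begin{equation}\label{eq:norm}
\norm{(X,t)}=\max_{\xi\in\Omega_T}\big(\xi\cdot X+t\,(T-f_T(\xi))\big)
\qquad\text{for } X\in\R^m,\ t\ge0 .
\end{equation}
As $T\to\infty$, we have $f_T\to Q$ in $C^d$ on every fixed ball.
For derivatives of order at most two this is Taylor's theorem, and the derivatives of order $3,\dots,d$ are $O(T^{-1/2})$.

\paragraph{The dual ball as a kernel density estimate.}
Layers can be added but not subtracted, so we need a convex substitute for $-K$. Define
\[
Z(y)=\sum_{0\le i<l\le m}(y_i-y_l)_+,\qquad K'=Z-K .
\]
Let $y_{(0)}\ge\dots\ge y_{(m)}$ be the numbers $y_0,\dots,y_m$ in sorted order.
Up to a linear form with integer coefficients, $K'(y)$ equals
\[
\sum_{i<l}\max(y_i,y_l)-y_{(0)}=(m-1)\,y_{(0)}+\sum_{r=1}^m(m-r)\,y_{(r)} .
\]
The coefficients on the right are nonincreasing, so by the rearrangement inequality this is the maximum over all ways of assigning them to $y_0,\dots,y_m$.
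Thus $K'$, like $K$, is a maximum of finitely many linear forms with integer coefficients.
It is factorable by Lemma~\ref{lem:factor}.

Set $U=[-\frac12,\frac12]^m$, $A=[-3,3]^m$ and $\eta=6^{1-m}/8$.

\begin{lemma}\label{lem:kde}
For all large $T$ there is a function $F$ with $F=f_T$ on $U$ and $F\le f_T$ on $\Omega_T$, of the form
\begin{equation}\label{eq:kde}
F(\xi)=(K*\mu)(\xi)+(K'*\mu')(\xi)+\sum_{0\le i<l\le m}\int(\xi_i-\xi_l-s)_+\,d\nu_{il}(s)+b\cdot\xi+b_0 .
\end{equation}
Here $\mu,\mu'$ are measures on $A$ with densities in $[\eta,3\eta]$, each $\nu_{il}$ is a measure on $[-6,6]$ with density in $[\frac14,1]$, and $b,b_0$ depend only on $m$.
\end{lemma}

\begin{proof}
Let $h$ be the $C^1$ function with $h(0)=h'(0)=0$ whose second derivative is $1$ for $|s|<1$, is $\frac12$ for $1<|s|<6$, and is $0$ for $|s|>6$.
Put $H(\xi)=\sum_{i<l}h(\xi_i-\xi_l)$.
Then $H\le Q$ everywhere, and $H=Q$ on $U$.
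Also $H\le Q-\frac14$ when $|\xi|_\infty\ge2$, and $H(\xi)\le C_1|\xi|$ everywhere for some $C_1=C_1(m)$.
Fix a $C^\infty$ function $\theta$ with values in $[0,1]$ that is supported in $A$ and equals $1$ on $[-2,2]^m$. Define
\[
g=\theta\cdot(f_T-Q),\qquad F=H+g .
\]
Clearly $F=f_T$ on $U$.

Choose $R_0$ so that the ball $|\xi|\le R_0$ contains $A$, and $Q\ge C_1R_0+1$ on its boundary.
For large $T$ we have $|f_T-Q|\le\frac14$ on this ball, and there
\[
f_T-F=(Q-H)+(1-\theta)(f_T-Q)\ge0 .
\]
For $\xi\in\Omega_T$ outside the ball, convexity and $f_T(0)=0$ give $f_T(\xi)\ge C_1|\xi|\ge H(\xi)=F(\xi)$.

It remains to prove \eqref{eq:kde}.
In the sense of distributions, $(\partial_1+\dots+\partial_m)K$ is $1$ minus the indicator of the negative orthant.
Hence the operator
\[
\mathcal D=(-1)^{m+1}\,\partial_1\cdots\partial_m\,(\partial_1+\dots+\partial_m),
\]
which has order $d$, maps $K$ to the Dirac mass at $0$.
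Since $g$ is $C^d$ with compact support, $g=K*\mathcal Dg$.
The function $\mathcal Dg$ is supported in $A$, and $|\mathcal Dg|\le\eta$ for large $T$.
Let $\mu$ and $\mu'$ have densities $\mathcal Dg+2\eta$ and $2\eta$ on $A$. Then
\[
g=K*\mu-K*\mu'=K*\mu+K'*\mu'-Z*\mu' .
\]
The image of $\mu'$ under $a\mapsto a_i-a_l$ is supported in $[-6,6]$ and has a density $q_{il}\le2\eta\,6^{m-1}=\frac14$.
In these terms,
\[
(Z*\mu')(\xi)=\sum_{i<l}\int(\xi_i-\xi_l-s)_+\,q_{il}(s)\,ds .
\]
Finally, $h(x)-\int(x-s)_+h''(s)\,ds$ is affine in $x$.
So \eqref{eq:kde} holds when $\nu_{il}$ has density $h''-q_{il}$.
\end{proof}

Apply Corollary~\ref{cor:mass} to each KDE in \eqref{eq:kde}, using its one-dimensional case for the $\nu_{il}$, with query cubes large enough to cover all $\xi\in\Omega_T$.
For each $j$, add the resulting functions and the constant $b_0$.
A sum of maxima of affine functions is again such a maximum. We obtain functions
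\[
F_j(\xi)=\max_{v\in V_j}\big(v\cdot\xi-c_j(v)\big),\qquad \emptyset\ne V_j\subset\Z^m,\qquad |v|\le B,\quad|c_j(v)|\le B,
\]
such that for every finite interval $J\subset\Z$,
\begin{equation}\label{eq:window}
\Big|\sum_{j\in J}F_j(\xi)-|J|\,\big(F(\xi)-b\cdot\xi\big)\Big|\le C_T\qquad\text{for all }\xi\in\Omega_T .
\end{equation}
The constant $C_T$ may depend on $T$.
In contrast, $B$ depends only on $m$, since the masses and supports in Lemma~\ref{lem:kde} are bounded in terms of $m$.
As $|\xi|=O(\sqrt T)$ on $\Omega_T$, we can now fix $T$ so large that Lemma~\ref{lem:kde} applies, $f_T$ is strongly convex on $U$, and
\begin{equation}\label{eq:T}
T\ge B+2B|\xi|+4\qquad\text{for all }\xi\in\Omega_T .
\end{equation}

\paragraph{From coresets to graphs.}
A \emph{sheet} is a simple graph whose vertex set is a full-rank lattice in $\R^d$ and whose edges join points at bounded distance.
Its edge lengths are bounded and at least $4$, and each edge is labeled odd or even.
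A \emph{turn} of a walk is a pair of consecutive edges with the same label.
The charge for turns in the next lemma will pay for reducing the degrees to those of the grid.

\begin{lemma}\label{lem:sheet}
There are a sheet, an open cone $\Gamma\ni z_0$, and a constant $C$ with these properties.
\begin{itemize}
\item[(a)] Every walk from $y$ to $z$ with $n$ turns has length at least $\norm{z-y}+2n-C$.
\item[(b)] If $y,z\in\R^d$ and $z-y\in\Gamma$, then some walk of length at most $\norm{z-y}+C$ starts within $C$ of $y$ and ends within $C$ of $z$.
\end{itemize}
\end{lemma}

\begin{proof}
For $x\in\Z^m$ and $j\in\Z$, place a vertex $[x,j]$ at the point with coordinates $(x+jb,\,j)$.
For each $v\in V_j$, join $[x,j-1]$ to $[x+v,j]$ by an edge of length $T+c_j(v)$, labeled by the parity of $j$.
By \eqref{eq:T} this is a sheet.

(a) Fix $\xi\in\Omega_T$.
Choose numbers $S_j$ with $S_j-S_{j-1}=F_j(\xi)$, and give $[x,j]$ the potential $\xi\cdot x+jT-S_j$.
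An upward step changes the potential by $\xi\cdot v+T-F_j(\xi)$.
This is at most the length of the step by the definition of $F_j$, and it is nonnegative by \eqref{eq:T}.
So a downward step does not increase the potential, while its length is at least $4$.
Every turn contains a downward step, and each step is in at most two turns.
Hence the length of the walk is at least the total change in potential plus $2n$.

Reversing the walk if necessary, write $z-y=(X,t)$ with $t\ge0$.
Let $J$ be the set of the $t$ layers between $y$ and $z$.
By \eqref{eq:window} and $F\le f_T$, the change in potential is
\begin{equation}\label{eq:Phi}
\Phi(\xi):=\xi\cdot(X-tb)+tT-\sum_{j\in J}F_j(\xi)\ \ge\ \xi\cdot X+t\,(T-f_T(\xi))-C_T .
\end{equation}
Maximizing over $\xi$ and using \eqref{eq:norm} proves (a).

(b) Let $\Gamma$ consist of the vectors $(t\nabla f_T(\xi^0),\,t)$ with $t>0$ and $|\xi^0|_\infty<\frac14$.
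It is open by strong convexity, and it contains $z_0$ since $\nabla f_T(0)=0$.
After moving $y$ and $z$ by bounded amounts, we may assume that $y$ is a vertex and $z-y=(X,t)$, with $t\geq 0$ an integer and $X=t\nabla f_T(\xi^0)$.

Define the concave function $\Phi$ as in \eqref{eq:Phi}.
On $U$ we have $F=f_T$, so there $\Phi$ is within $C_T$ of $\Phi_0(\xi)=\xi\cdot X+t(T-f_T(\xi))$.
By strong convexity, $\Phi_0\le\Phi_0(\xi^0)-\delta t$ on the boundary of $U$, for a constant $\delta>0$.
If $t\le2C_T/\delta$, the empty walk satisfies (b).
Otherwise the maximum of $\Phi$ on $U$ is attained at an interior point $\xi^*$.
Let $V_j^*\subset V_j$ be the set of $v$ attaining the maximum in $F_j(\xi^*)$.
The optimality condition at $\xi^*$ is
\[
X-tb\in\sum_{j\in J}\partial F_j(\xi^*)=\sum_{j\in J}\mathrm{conv}(V_j^*).
\]
By the Shapley--Folkman lemma~\cite{Sta69}, a point of such a sum in $\R^m$ has a representation in which all but at most $m$ of the summands lie in the sets $V_j^*$ themselves.
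So there are $v_j\in V_j^*$ with $|\sum_j v_j-(X-tb)|\le2mB$.

The upward walk from $y$ with steps $v_j$ ends within $O(1)$ of $z$. Its length is
\[
\sum_{j\in J}\big(T+\xi^*\cdot v_j-F_j(\xi^*)\big)=\Phi(\xi^*)+O(1)\le\Phi_0(\xi^*)+O(1)\le\norm{z-y}+O(1),
\]
where the last step is \eqref{eq:norm}.
\end{proof}

\paragraph{Drawing the sheets in the grid.}
By compactness of the unit sphere, finitely many of the cones in Lemma~\ref{lem:sheet} cover $\R^d\setminus\{0\}$.
Let $\mathcal G$ be the disjoint union of the corresponding sheets.
We now return to the standard coordinates of $\R^d$. The next lemma is the step that fails in the plane.

\begin{lemma}\label{lem:draw}
For some integer $N\geq 1$, one can choose a path in the grid $\Z^d$ for each vertex of $\mathcal G$ (its \emph{bus}, with a marked point called its \emph{root}) and for each edge of $\mathcal G$ (its \emph{wire}) so that:
\begin{itemize}
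\item[(i)] the paths have a bounded number of edges, and the root of $v$ is within $O(1)$ of $Nv$;
\item[(ii)] the buses are pairwise disjoint, and the wires are pairwise disjoint;
\item[(iii)] the wire of $vv'$ has one end on the bus of $v$, has the other on the bus of $v'$, and meets no bus elsewhere;
\item[(iv)] on each bus, the root separates the ends of odd wires from the ends of even wires.
\end{itemize}
\end{lemma}

\begin{proof}
A unit cube contains a bounded number of vertices of $\mathcal G$.
So for some integer $N_0$ there is an injection $v\mapsto\bar v\in\Z^d$ with $|\bar v-N_0v|_\infty\le N_0$.
The \emph{box} of an edge $vv'$ is the smallest axis-parallel box containing $\bar v$ and $\bar v'$.
Each box meets a bounded number of others.
Thus for some $q$ we can color the odd edges from $\{1,\dots,q\}$ and the even edges from $\{q+2,\dots,2q+1\}$, so that edges of equal color have disjoint boxes.

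Let $N_1=4d(2q+3)$, $N=N_0N_1$, $\one=(1,\dots,1)$ and $\mathbf o=(0,2,4,\dots,2d-2)$.
The \emph{cell} of $x\in\Z^d$ is $N_1x+[0,N_1)^d$.
The bus of $v$ starts at $N_1\bar v+\mathbf o$ and increments the $d$ coordinates cyclically, for $4d(2q+2)$ rounds.
Its root is the point reached after $4d(q+1)$ rounds.
The bus stays in the cell of $\bar v$, so the buses are disjoint.
The coordinates of any point on a bus are pairwise distinct modulo $N_1$.

For an edge $e=vv'$, let $\kappa$ be $4d$ times its color.
Join $N_1\bar v+\kappa\one$ to $N_1\bar v'+\kappa\one$ by at most $d$ axis-parallel segments, correcting one coordinate at a time.
Let $Y_e$ be the set of grid points on these segments or in the two cubes
\[
N_1\bar v+[\kappa,\kappa+2d]^d\qquad\text{and}\qquad N_1\bar v'+[\kappa,\kappa+2d]^d .
\]
It is connected.
Every point of $Y_e$ has at least $d-1$ coordinates in $[\kappa,\kappa+2d]$ modulo $N_1$.
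Since $2(d-1)>d$, the sets $Y_e$ of different colors are disjoint.
Those of equal color are disjoint too, because $Y_e$ lies in the cells of the points of the box of $e$.

A point on one of the segments has $d-1\ge2$ coordinates that are equal modulo $N_1$, so it is on no bus.
The first cube contains the bus point $N_1\bar v+\mathbf o+\kappa\one$ and meets no other bus, and likewise for the second.
Let the wire of $e$ be a shortest path in $Y_e$ between the two buses.
This gives (i), (ii) and (iii).

For (iv), note that the first coordinate is nondecreasing along a bus.
Modulo $N_1$ it is at most $4dq+2d$ at the end of an odd wire, equals $4d(q+1)$ at the root, and is at least $4d(q+2)$ at the end of an even wire.
\end{proof}

Putting the lemmas together gives our main result.

\begin{theorem}\label{thm:main}
Let $d\ge3$, and let $\norm{\cdot}$ be a smooth norm on $\R^d$.
There are a constant $C$ and weights $w$ on the edges of $\Z^d$, with values in $[1/C,C]$, such that
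\[
\big|\,\dist_w(y,z)-\norm{y-z}\,\big|\le C\qquad\text{for all }y,z\in\Z^d .
\]
\end{theorem}

\begin{proof}
Spread a total weight of $N$ evenly over each bus.
Consider an edge of $\mathcal G$ of length $\ell$.
Let $\alpha,\alpha'\in[0,N]$ be the weights of the bus segments from the two ends of its wire to the respective roots.
Spread the weight $N\ell-\alpha-\alpha'\ge2N$ evenly over the wire.
Then traveling from root to root through this wire costs exactly $N\ell$.
Call the edges of buses and wires \emph{light}. By (i) their weights lie between two positive constants.

We claim that there is a constant $C_2\geq 0$ such that every simple light path from $y$ to $z$ has weight at least $\norm{z-y}-C_2$.
If the path contains no complete wire, its ends are $O(1)$ apart and the claim is clear.
Otherwise discard the parts before its first and after its last complete wire, which moves its ends by $O(1)$.
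The remaining wires form a walk in one sheet, say of length $\ell$ with $n$ turns.
Between consecutive wires the path follows a bus.
If there is no turn, it passes through the root by (iv).
At a turn it saves at most $2N$ compared with going through the root.
So its weight is at least $N(\ell-2n)-2N$, and the claim follows from Lemma~\ref{lem:sheet}(a) and (i).

Give every remaining grid edge $yy'$ the weight $\norm{y-y'}+C_2$.
A simple path with $n$ such edges has $n+1$ light pieces, some possibly empty.
The claim and the triangle inequality give $\dist_w(y,z)\ge\norm{y-z}-C_2$.

For the other direction, let $y\ne z$.
Apply Lemma~\ref{lem:sheet}(b) to $y/N$ and $z/N$, in a sheet whose cone contains $z-y$.
Following the resulting walk from root to root costs at most $\norm{z-y}+O(1)$.
The first and last roots are $O(1)$ grid steps from $y$ and $z$, and all weights are bounded.
\end{proof}

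%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Upper Bound for the Planar Grid}\label{sec:plane}

In $\Z^2$ different sheets cannot pass each other, so a single stack of layers must serve all directions.
We therefore write a whole quarter circle as a KDE, now for the positive definite kernel $\min(s,\sigma)$:
\begin{equation}\label{eq:circle}
\sqrt{1-(1-\sigma)^2}=\int_0^1\min(s,\sigma)\,\omega(s)\,ds,\qquad\omega(s)=(s(2-s))^{-3/2},\quad0\le\sigma\le1 .
\end{equation}
To check this, note that both sides vanish at $0$, have derivative $0$ at $1$, and have second derivative $-\omega$.
The density $\omega$ has infinite mass, so we will use one coreset for each scale of $s$.

Every horizontal edge gets weight $1$.
A \emph{row} is the set of vertical edges between two consecutive heights. Its weights are a function of the column $x$.

\paragraph{Ramps.}
A \emph{ramp} occupies six consecutive rows.
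It has a \emph{rate} $s\in(0,1]$, an even \emph{width} $W$, and an \emph{offset} $r\in\Z$.
Let $\tau(x)$ be the distance from $x$ to $W\Z$.
Cut $[r,r+W]$ at the multiples of $W/2$ into at most three pieces. Taken from left to right, the pieces receive two rows each, from bottom to top.
For a piece $[r',r'']$ of length $l$, let $\bar\tau(x)$ be the number closest to $\tau(x)$ in the interval with endpoints $\tau(r')$ and $\tau(r'')$.
Its lower and upper rows have weights
\[
\psi(x)=s\,|\bar\tau(x)-\tau(r')|\qquad\text{and}\qquad sl-\psi(x).
\]
Unused rows have weight $0$.
All these weights lie in $[0,sW]$, and are even and $W$-periodic in $x$.

\begin{lemma}\label{lem:ramp}
A ramp has the following properties.
\begin{itemize}
\item[(a)] Crossing it vertically in any column costs $sW$.
\item[(b)] From any column $x\equiv r\pmod W$ it can be crossed using $W$ steps to the right and only vertical edges of weight $0$.
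\item[(c)] Choose one edge from each of its rows, in columns $x_1,\dots,x_6$, and let $\sigma\ge0$.
The total weight of these edges plus $\sigma\sum_{i=1}^5|x_{i+1}-x_i|$ is at least $W\min(s,\sigma)$.
\end{itemize}
\end{lemma}

\begin{proof}
The lengths of the pieces sum to $W$, which gives (a).
For each piece $\psi(r')=0$ and $\psi(r'')=sl$, which gives (b).
For (c), suppose the edges chosen in the lower and upper row of a piece are in columns $x$ and $x'$, and let $l'=\min(l,|x-x'|)$.
As $\psi$ is $s$-Lipschitz with values in $[0,sl]$,
\[
\psi(x)+sl-\psi(x')+\sigma|x-x'|\ge s(l-l')+\sigma l'\ge l\min(s,\sigma).
\]
Now sum over the pieces.
\end{proof}

\paragraph{Placing the ramps.}
For $k\ge0$, let
\[
I_k=[64^{-k-1},64^{-k}],\qquad M_k=\int_{I_k}\omega\le16\cdot8^k,\qquad W_k=16^{k+2},\qquad\lambda_k=\frac{6\cdot2^{k+1}M_k}{W_k}\le\frac34 .
\]
\emph{Slot} $j$ consists of the rows between heights $6j$ and $6j+6$.
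Slot $2^k+i2^{k+1}$ receives a ramp of width $W_k$ if $\lfloor i\lambda_k\rfloor>\lfloor(i-1)\lambda_k\rfloor$.
Slots without a ramp have weight $0$.
Any $L$ consecutive slots then contain $6LM_k/W_k$ ramps of width $W_k$, up to an error of at most $2$.

Rescale $I_k$ to $[\frac1{64},1]$, and normalize $\omega$ to a probability density there.
This density is bounded below uniformly in $k$.
Apply Theorem~\ref{thm:ordered} to it, with kernel $y_+$ and $D=[0,1]$.
The resulting sequence, scaled back to $I_k$, gives the rates of the successive ramps of width $W_k$.

Finally we choose the offsets. Give one ramp offset $0$. Whenever a ramp has offset $r$ and width $W$, the next ramp above it has offset $r+W$.
This determines all offsets.

\begin{lemma}\label{lem:sum}
For any $L$ consecutive slots and any $\sigma\in[0,1]$, the sum of $W\min(s,\sigma)$ over the ramps in these slots equals $6L\sqrt{1-(1-\sigma)^2}+O(1)$.
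\end{lemma}

\begin{proof}
We have $\min(s,\sigma)=\sigma-(\sigma-s)_+$. For $s\in I_k$, the value of $\min(s,\sigma)$ does not change once $\sigma$ exceeds $64^{-k}$.
So by Theorem~\ref{thm:ordered} and the count above, for every $\sigma\in[0,1]$ the ramps of width $W_k$ contribute
\[
6L\int_{I_k}\min(s,\sigma)\,\omega(s)\,ds+O(64^{-k}W_k).
\]
The errors are $O(4^{-k})$, with an absolute constant. Sum over $k$ and use \eqref{eq:circle}.
\end{proof}

\begin{theorem}\label{thm:plane}
There are a constant $C$ and weights $w$ on the edges of $\Z^2$, with values in $[0,256]$, such that $\big|\dist_w(y,z)-|y-z|\big|\le C$ for all $y,z\in\Z^2$.
\end{theorem}

\begin{proof}
Every ramp has $sW\le256$, which bounds the weights.
Moving $y$ and $z$ by a bounded amount, we may assume that their heights are multiples of $6$.
Since the weights are even in $x$, we may also assume that $z-y=(X,6L)$ with $X,L\ge0$.
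For $\sigma\in[0,1]$ define
\[
\Phi(\sigma)=(1-\sigma)X+\sum W\min(s,\sigma),
\]
where the sum is over the ramps between $y$ and $z$.
By Lemma~\ref{lem:sum}, $\max_\sigma\Phi(\sigma)=|z-y|+O(1)$.

Consider any path from $y$ to $z$.
Let $x_1,\dots,x_{6L}$ be the columns in which it first crosses the successive rows between $y$ and $z$.
Its number of horizontal edges is at least $X$, and also at least $\sum_i|x_{i+1}-x_i|$.
So this number is at least $(1-\sigma)X+\sigma\sum_i|x_{i+1}-x_i|$.
Lemma~\ref{lem:ramp}(c) now shows that $\dist_w(y,z)\ge\Phi(\sigma)$ for every $\sigma$.

To construct a short path, list the ramps between $y$ and $z$ so that their rates $s_{(1)},s_{(2)},\dots$ are nonincreasing and their widths $W_{(1)},W_{(2)},\dots$ are nondecreasing.
Let $n$ be the largest index with
\[
W_{(1)}+\dots+W_{(n)}+W_{(n)}\le X,
\]
and select the first $n$ ramps of the list. If there is no such index, let $n=0$ and $W_{(0)}=1$.
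The widths of the selected ramps divide $W_{(n)}$, and all other widths in the list are multiples of $W_{(n)}$.

Starting at $y$, take fewer than $W_{(n)}$ steps to the right, to a column congruent modulo $W_{(n)}$ to the offset of the first ramp above $y$.
Then go up, crossing selected ramps as in Lemma~\ref{lem:ramp}(b) and everything else vertically.
By the choice of offsets and the divisibility above, we reach every ramp in a column congruent to its offset modulo $W_{(n)}$. So each use of Lemma~\ref{lem:ramp}(b) is valid.
By the choice of $n$ we do not pass the column of $z$, and we finish by walking right.
The total weight is $X+\sum_{i>n}s_{(i)}W_{(i)}$.

If all ramps were selected, this is at most $|z-y|$.
Otherwise take $\sigma=s_{(n+1)}$.
Maximality of $n$ gives $X<\sum_{i\le n}W_{(i)}+2W_{(n+1)}$, so the weight is at most
\[
(1-\sigma)X+\sigma\sum_{i\le n}W_{(i)}+\sum_{i>n}s_{(i)}W_{(i)}+2s_{(n+1)}W_{(n+1)}\le\Phi(\sigma)+512 .\qedhere
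\]
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower Bound for the Additive Error}\label{sec:lower}

A short argument shows that a constant error is unavoidable, even if only distant pairs are counted.

\begin{theorem}
For $d\ge2$ and any nonnegative weights $w$ on the edges of $\Z^d$,
\[
\limsup_{|y-z|\to\infty}\big|\dist_w(y,z)-|y-z|\big|\ \ge\ \frac14\Big(1-\frac1{\sqrt d}\Big).
\]
\end{theorem}

\begin{proof}
Call the left side $\eps$, and assume it is finite.
For a neighbor $v$ of $0$, let $w_v$ be the weight of the edge from $0$ to $v$.
Then $w_v\ge\dist_w(0,nv)-\dist_w(v,nv)$, and letting $n\to\infty$ gives $w_v\ge1-2\eps$.

Now let $z=(n,\dots,n)$.
Some neighbor $v$ satisfies $w_v=\dist_w(0,z)-\dist_w(v,z)$.
Projecting onto the direction of $z$ shows that $|z|-|z-v|\le1/\sqrt d$.
Letting $n\to\infty$ gives $1-2\eps\le1/\sqrt d+2\eps$.
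\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Applications to Specific Settings}

We record two direct consequences of Theorem~\ref{thm:main}.

\paragraph{Approximation by uniform graphs.}
The weighted grid of Theorem~\ref{thm:main} is a uniform graph.
Every point of $\R^d$, and every point on an edge of this graph, is within bounded distance of a grid vertex.
This answers the question of Burago and Ivanov.

\begin{corollary}
For every $d\ge3$, the space $\R^d$ with the Euclidean norm, or with any other smooth norm, is at finite Gromov--Hausdorff distance from a uniform graph.
\end{corollary}

\paragraph{First-passage percolation.}
H\"aggstr\"om and Meester~\cite{HM95} showed that every symmetric convex body is the limit shape of some stationary random weighting of $\Z^d$.
For smooth norms, the deviation from the limit can be made bounded.

\begin{corollary}
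For every $d\ge3$ and every smooth norm on $\R^d$, there are a constant $C$ and a stationary ergodic random weighting $w$ of $\Z^d$, with values in $[1/C,C]$, such that almost surely $\big|\dist_w(y,z)-\norm{y-z}\big|\le C$ for all $y,z$.
\end{corollary}

\begin{proof}
For weights in $[1/C,C]$, each $\dist_w(y,z)$ is a continuous function of finitely many weights.
So the weightings that satisfy Theorem~\ref{thm:main} with its constant $C$ form a nonempty, compact, translation-invariant set in the product topology.
Such a set carries an invariant probability measure, and any extreme invariant measure is ergodic.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

We have shown that in every dimension a weighted grid can reproduce Euclidean distances up to an additive constant, and that the error cannot tend to zero.
The proofs write the boundary of the dual unit ball as a kernel density estimate, and build the graph from an ordered, unweighted coreset.

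Several questions remain.
Our planar model uses edges of weight zero, and we have not shown that the weights of $\Z^2$ can be bounded away from zero.
Lemma~\ref{lem:kde} uses $d$ derivatives and positive curvature, so it does not decide whether every finite-dimensional normed space is approximable.
We have also not tracked how the additive constant grows with $d$.
Finally, our weights are real numbers read off from a coreset.
The question of constant additive error for unweighted graphs, which goes back to~\cite{PPS90}, is not addressed by this method.

\end{document}
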